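\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\lose}{\mathrm{Lose}(c\,;\T')}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\bpp}{\mathsf{BPP}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Cat}{Cat}

\title{Hardness of Approximating the Losing Probability\\ for Monotone Tournament Solutions and Maximin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters attend an election independently at random, the probability that a given candidate loses has a fully polynomial-time randomized approximation scheme (FPRAS) under the Condorcet rule, as shown by Imber and Kimelfeld. That rule may elect nobody, and we ask whether the scheme extends to the rules that complete it. We prove that it extends to no monotone tournament solution: with pairwise ties broken by a fixed order, and assuming that Clique has no randomized fixed-parameter algorithm, the losing probability cannot be approximated in polynomial time within any ratio. The reduction adapts to the given solution through Ramsey theory. For the common rules we obtain NP-hardness even when all $n$ voters attend with probability $1/2$. The ratio is $2^{\Omega(n)}$ for Copeland, the top cycle and the uncovered set (with the same tie-breaking), and $2^{n^{1-\epsilon}}$ for Maximin, Schulze and Ranked Pairs. The case of Maximin was left open by Imber and Kimelfeld. On the positive side, we construct an anonymous and monotone, but not neutral, Condorcet-consistent rule that always elects a single candidate and does have an FPRAS.
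\end{abstract}

\section{Introduction}
The outcome of an election depends on who turns out to vote, and turnout is rarely known in advance. A basic model of this uncertainty gives each voter a known ranking and a probability of attending, independently of the other voters. The chances of a candidate in this model can be estimated up to an additive error by sampling. Sampling says little about rare events, such as the defeat of a clear favorite, and for those one needs a multiplicative approximation.

Imber and Kimelfeld~\cite{IK} showed that winning and losing behave differently in this respect. The winning probability is often inapproximable. The losing probability has a fully polynomial-time randomized approximation scheme (FPRAS) under all positional scoring rules with polynomial scores, and under the Condorcet rule. They left open the existence of such a scheme for Maximin. They also asked whether hardness can be obtained when every attendance probability is $1/2$.

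The Condorcet rule elects nobody when no candidate beats all others. In practice it is therefore replaced by a \emph{Condorcet extension}, which always elects someone and agrees with the Condorcet rule whenever that rule has a winner. In this paper, we study how far the FPRAS carries over to Condorcet extensions. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Polynomial-time approximation of the losing probability with $n$ voters. Pairwise ties in tournament solutions are treated as in Section~\ref{sec:rules}.}\label{tab}
\smallskip
\begin{tabular}{p{4.7cm}|c|p{4.1cm}|p{2.6cm}}
\hline
\textbf{Rules} & \textbf{Probabilities} & \textbf{Result} & \textbf{Assumption}\\
\hline
Condorcet & arbitrary & FPRAS~\cite{IK} & none\\
\hline
Every monotone tournament solution & $1/2$ and $1$ & no finite ratio [Thm.~\ref{thm:main}] & randomized $\fpt\neq\wone$\\
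Copeland, top cycle, uncovered set, and others & $1/2$ & no ratio $2^{\gamma n}$ [Thm.~\ref{thm:upset}] & $\np\not\subseteq\bpp$\\
Maximin, Schulze, Ranked Pairs, Split Cycle & $1/2$ & no ratio $2^{n^{1-\epsilon}}$ [Thm.~\ref{thm:margin}] & $\np\not\subseteq\bpp$\\
The parity rule & arbitrary & FPRAS [Thm.~\ref{thm:parity}] & none\\
\hline
\end{tabular}
\end{table}

Our main result concerns \emph{tournament solutions}, the neutral Condorcet extensions that depend only on who beats whom. We prove that under \emph{every} monotone tournament solution, with pairwise ties broken by a fixed order, it is intractable to decide whether the losing probability is nonzero. Hence, no approximation ratio is achievable. The assumption is that Clique has no randomized fixed-parameter algorithm, which is stronger than $\np\not\subseteq\bpp$.

The difficulty is that the axioms say little about the winners of a tournament with cycles. For example, if three blocks of candidates beat one another cyclically, the winning block may depend on the block sizes in an erratic way. We arrange that the size of one block is a weighted count of the constraints violated by the attending voters. Deuber's theorem from Ramsey theory then supplies weights for which the solution elects our candidate at every nonzero count that can occur. At count zero the block disappears, and a rival is the Condorcet winner.

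Next, we consider elections where every voter attends with probability $1/2$. Here we prove NP-hardness of approximation within $2^{\gamma n}$, for a constant $\gamma>0$, under the common tournament solutions. For Maximin, Schulze, Ranked Pairs and Split Cycle we prove it within $2^{n^{1-\epsilon}}$, for every $\epsilon>0$ and every way of breaking ties among the winners. For Maximin, deciding whether the losing probability is nonzero turns out to be tractable, so the ratio $2^{n/2}$ is achievable and the exponent is nearly optimal. Finally, we show that hardness does not extend to all monotone Condorcet extensions, by giving one that has an FPRAS. It is not neutral, and it uses the parity of the turnout.

Apart from~\cite{IK}, the closest work is on \emph{destructive control by adding voters}. This problem is tractable for the Condorcet rule~\cite{HHR}, and NP-hard for Copeland~\cite{FHHR}, Maximin~\cite{FHH}, and Schulze and Ranked Pairs~\cite{PX}. As we explain in Section~\ref{sec:control}, hardness of that problem already excludes an FPRAS if attendance probabilities may be exponentially small. That argument does not apply to constant probabilities, and the cited reductions are each designed for particular rules. We are not aware of an earlier hardness result for destructive control that covers all monotone tournament solutions, and we obtain one as a corollary. Wojtas and Faliszewski~\cite{WF} studied exact counting variants of control. Two of our gadgets have earlier sources. Caterpillar group-separable rankings were used for hardness proofs by Faliszewski, Karpov and Obraztsova~\cite{FKO}. The use of small cliques as packing constraints, together with a Ramsey bound, follows Chekuri and Khanna~\cite{CK}.

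Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:general} proves the result on monotone tournament solutions, Section~\ref{sec:half} treats attendance with probability $1/2$, and Section~\ref{sec:fpras} presents the rule with an FPRAS. Open problems appear in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}
Our notation follows~\cite{IK} where possible.

\subsection{Voting Rules and Tournament Solutions}\label{sec:rules}
A \emph{profile} $\T=(T_1,\dots,T_n)$ is a list of linear orders over the candidates $C=\set{c_1,\dots,c_m}$, where $m\ge2$. A \emph{rule} $r$ assigns to it a set $r(\T)\subseteq C$ of winners. Let $N_\T(x,y)$ count the voters who rank $x$ above $y$. The \emph{margin} of $x$ over $y\ne x$ is $D_\T(x,y)=N_\T(x,y)-N_\T(y,x)$. A \emph{Condorcet winner} has a positive margin over every other candidate.

\emph{Maximin} elects the candidates $x$ that maximize $\min_{y\neq x}N_\T(x,y)$. Equivalently, they minimize the \emph{worst defeat} $\max_{y\ne x}D_\T(y,x)$. Under \emph{Split Cycle}, $x$ \emph{eliminates} $y$ if $D_\T(x,y)>0$ and there is no path from $y$ to $x$ on which each candidate has margin at least $D_\T(x,y)$ over the next. The winners are the candidates that nobody eliminates. All winners of Schulze and of Ranked Pairs, in their margin versions, are Split Cycle winners~\cite{HP}.

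A \emph{tournament solution} $S$ maps each tournament to a nonempty set of its vertices, commutes with isomorphisms, and selects only $x$ whenever $x$ beats all other vertices. It is \emph{monotone} if a selected vertex stays selected when one of its losses is turned into a win. A vertex $x$ \emph{covers} $y$ if it beats $y$ and everyone that $y$ beats. The top cycle, the uncovered set, and the Copeland, Slater, Banks, minimal covering and bipartisan sets are all monotone. See~\cite{BBH} for a survey.

Random turnout produces pairwise ties, so we must say how they are handled. Let $\Maj(\T)$ be the tournament in which, for $i<j$, the candidate $c_i$ beats $c_j$ if and only if $D_\T(c_i,c_j)\ge0$. A rule $r$ is \emph{based on} $S$ if every profile $\T$ satisfies the following.
\begin{itemize}
\item If $c_1\in S(\Maj(\T))$, then $c_1\in r(\T)$.
\item The converse holds whenever no margin of $\T$ is zero.
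\end{itemize}
The main example is $r(\T)=S(\Maj(\T))$, which breaks pairwise ties by a fixed order. Another is the \emph{conservative extension}~\cite{BBH2}, which elects everyone selected by $S$ under some orientation of the ties. Both examples remain based on $S$ if we keep only the winner of least index.

\subsection{Random Attendance and Approximation}
The input consists of a profile $\T$, rational probabilities $p_1,\dots,p_n$, and a candidate $c$. Voter $i$ attends with probability $p_i$, independently of the rest, and $\T'$ is the profile of those who attend. We write $\lose$ for the event $c\notin r(\T')$.

An algorithm \emph{approximates} a probability $p$ \emph{within ratio} $\rho$ if its output lies in $[p/\rho,\rho p]$ with probability at least $2/3$. For any finite $\rho$, even one that depends on the input, such an algorithm decides whether $p>0$. An FPRAS achieves relative error $\epsilon$ with probability $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. Our NP-hardness proofs are gap reductions, so they exclude randomized polynomial-time approximation unless $\np\subseteq\bpp$.

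In \emph{Multicolored Clique}, we are given a graph whose vertex set $U$ is partitioned into classes $U_1,\dots,U_k$, and we seek a clique with exactly one vertex in each class. This problem is $\wone$-complete for the parameter $k$, as is Clique~\cite{FHRV}. By \emph{randomized $\fpt\ne\wone$} we mean the assumption that it has no bounded-error randomized algorithm with running time $f(k)\cdot|U|^{O(1)}$ for a computable $f$. This follows from the randomized Exponential Time Hypothesis by the reduction in~\cite{CHKX}.

\subsection{Destructive Control}\label{sec:control}
In \emph{Destructive Control by Adding Voters} (DCAV), the input consists of profiles $\M$ and $\Q$, a candidate $c$, and a budget $k$. The question is whether $c$ loses after some set of at most $k$ voters of $\Q$ joins $\M$.

Let the voters of $\M$ attend surely, and let each of the $q$ voters of $\Q$ attend with probability $p=4^{-q}$. The losing probability is at least $p^k/2$ on a yes-instance, and at most $2^qp^{k+1}=2^{-q}p^k$ on a no-instance. So an FPRAS for arbitrary probabilities would solve DCAV. Our reductions use only the probabilities $1/2$ and $1$, and cannot enforce a budget in this way.

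\subsection{Additional Notation}\label{sec:notation}
We write $[n]=\set{1,\dots,n}$, and $\circ$ for concatenation. The symbol $O(A_1,\dots,A_t)$ stands for any order that lists the members of $A_1$ first, then those of $A_2$, and so on.

We use McGarvey's construction~\cite{McG}. If $R$ orders $C\setminus\set{x,y}$ and $\overleftarrow R$ is its reverse, then the two votes $(x,y)\circ R$ and $\overleftarrow R\circ(x,y)$ add $2$ to the margin of $x$ over $y$ and affect no other pair. Hence, any prescribed even margins can be realized in time polynomial in $m$ and their magnitudes.

Let $W=(w_1,\dots,w_t)$ and $H$ be disjoint lists of candidates. For $\sigma:W\to\set{-1,1}$, the \emph{caterpillar order} $\Cat(\sigma,H)$ lists the $w_i$ with $\sigma(w_i)=1$ by increasing index, then $H$, and then the remaining $w_i$ by decreasing index. The members of $H\cup\set{w_{i+1},\dots,w_t}$ are the \emph{inner} candidates of $w_i$. In $\Cat(\sigma,H)$, the candidate $w_i$ is above all of its inner candidates if $\sigma(w_i)=1$, and below all of them otherwise. Every pair in $W\cup H$ that is not contained in $H$ consists of some $w_i$ and one of its inner candidates. This gives the following lemma.

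\begin{lemma}\label{lem:cat}
Consider a tournament on $W\cup H$ that agrees with the order of $H$, and in which each $w\in W$ either beats all of its inner candidates (and is called \emph{active}) or loses to all of them. This tournament is transitive. Its order is $\Cat(\sigma,H)$, where $\sigma(w)=1$ exactly for the active $w$.
\end{lemma}

\section{Hardness for All Monotone Tournament Solutions}\label{sec:general}
This section proves our main result. Its hypothesis also admits solutions that refine the uncovered set, such as the tournament equilibrium set, whether or not they are monotone.

\begin{theorem}\label{thm:main}
Let $S$ be a tournament solution that is monotone, or that always selects at least one uncovered vertex, and let $r$ be based on $S$. Multicolored Clique can be solved in time $f(k)\cdot|U|^{O(1)}$, for a computable $f$, with an oracle that decides whether $\Pr[\lose]>0$ under $r$ for probabilities in $\set{1/2,1}$. Hence, assuming randomized $\fpt\neq\wone$, no randomized polynomial-time algorithm approximates $\Pr[\lose]$ under $r$ within any finite ratio, even for these probabilities.
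\end{theorem}

We first find a family of tournaments on which we can control the choice of $S$. We then build an election whose outcomes fall in that family, unless they have a Condorcet winner.

\subsection{Cyclic Block Tournaments}
For positive integers with $a_0+a_1+a_2\le m$, let $\Gamma_m(a_0,a_1,a_2)$ be the following tournament on $m$ vertices. It has four transitive blocks $A_0,A_1,A_2,A_3$, where $|A_i|=a_i$ for $i\le2$ and $A_3$ may be empty. All of $A_0$ beats all of $A_1$, all of $A_1$ beats all of $A_2$, and all of $A_2$ beats all of $A_0$. All three blocks beat all of $A_3$. The \emph{head} of a block is its top vertex. We call the triple $(a_0,a_1,a_2)$ \emph{good}, for $S$ and $m$, if $S$ selects the head of $A_0$.

\begin{lemma}\label{lem:four}
Let $S$ be as in Theorem~\ref{thm:main}, and let $a_0,a_1,a_2$ be positive integers with sum less than $m$. At least one of the following triples is good:
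\[(a_0,a_1,a_2),\qquad(a_1,a_2,a_0),\qquad(a_2,a_0,a_1),\qquad(a_0+1,a_1,a_2)\,.\]
\end{lemma}
\begin{proof}
Consider $\Gamma_m(a_0,a_1,a_2)$. If $S$ selects the head of $A_0$, $A_1$ or $A_2$, then one of the first three triples is good, by renaming the blocks cyclically. Every other vertex is covered by one of these three heads. This settles the case where $S$ always selects an uncovered vertex.

Now let $S$ be monotone, and let $x$ be selected. If $x\in A_i$ with $i\le2$, turn the losses of $x$ inside $A_i$ into wins. The result is a copy of the same tournament, in which $x$ is the head of $A_i$ and is still selected. We are back in the previous case. If $x\in A_3$, turn all losses of $x$ into wins, except those against $A_2$. The result is a copy of $\Gamma_m(a_0+1,a_1,a_2)$ whose first block is $\set{x}\cup A_0$, with head $x$. So the fourth triple is good.
\end{proof}

\subsection{Choosing the Block Sizes}
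For positive integers $g$ and $\kappa$, call a vector $\lambda\in\set{0,\dots,\kappa}^g$ \emph{monic} if it is nonzero and its first nonzero entry is $1$. A \emph{$(g,\kappa)$-set} is a set of the form
\[\Big\{\sum_{i=1}^g\lambda_iz_i \;:\; \lambda\in\set{0,\dots,\kappa}^g\text{ is monic}\Big\}\,,\]
where the \emph{generators} $z_1,\dots,z_g$ are positive integers. Such a set contains its generators. The following is a special case of Deuber's theorem.

\begin{theorem}[\cite{Deuber}]\label{thm:deuber}
For all positive integers $g$, $\kappa$ and $\ell$ there is a number $N$ such that, under every coloring of $[N]$ with $\ell$ colors, $[N]$ contains a monochromatic $(g,\kappa)$-set.
\end{theorem}

Lemma~\ref{lem:four} does not tell us which block wins, so we apply the theorem to all three sizes.

\begin{lemma}\label{lem:ramsey}
There is a computable function $J=J(g,\kappa)$ with the following property. For every $S$ as in Theorem~\ref{thm:main} and every $m>3J$, there are $a\in[J+1]$, $h\in[J]$ and a $(g,\kappa)$-set $Z\subseteq[J]$ such that $(a,b,h)$ is good for all $b\in Z$.
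\end{lemma}
\begin{proof}
We first show that for some $J$, every coloring $\chi$ of $[J]^3$ with four colors is constant on a product $Z_0\times Z_1\times Z_2$ of $(g,\kappa)$-sets. Let $N(\ell)$ be the number given by Theorem~\ref{thm:deuber}. Put $J_0=N(4)$, $J_1=N(4^{J_0})$ and $J_2=N(4^{J_0J_1})$, and let $J$ be their maximum. Color each $a_2\in[J_2]$ by the function $\chi(\cdot,\cdot,a_2)$ on $[J_0]\times[J_1]$. On some $(g,\kappa)$-set $Z_2$, all these functions equal one function $\chi'$. Next, color each $a_1\in[J_1]$ by the function $\chi'(\cdot,a_1)$ on $[J_0]$. On some $(g,\kappa)$-set $Z_1$, all of these equal one function $\chi''$. Finally, $\chi''$ is constant on some $(g,\kappa)$-set $Z_0$. This proves the claim. Whether a given $J$ has the claimed property is a finite question, so such a $J$ can be found by exhaustive search.

Now color $(a_0,a_1,a_2)\in[J]^3$ by the position of the first good triple in the list of Lemma~\ref{lem:four}, and take a monochromatic product. In each of the four listed triples, the middle entry is a coordinate $a_i$, and the outer entries depend only on the other two coordinates. Let $Z=Z_i$, and fix the other two coordinates arbitrarily within their sets.
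\end{proof}

It is essential that $J$ does not depend on $m$. This is what keeps the reduction fixed-parameter tractable.

\subsection{Encoding Cliques}
Fix an instance of Multicolored Clique. We may assume that $k\ge3$ is odd, since we can add classes that consist of one universal vertex. A \emph{test} $t$ consists of an even integer $\beta_t$ and signs $\sigma_t(u)\in\set{-1,1}$ for $u\in U$. Its \emph{value} on $X\subseteq U$ is $\beta_t+\sum_{u\in X}\sigma_t(u)$, and it \emph{fires} on $X$ if the value is nonnegative. We use the following tests, specified by their values.
\begin{itemize}
\item The \emph{size test} has the value $|X|-k-1$.
\item For $i\in[k]$, the \emph{class test} of $U_i$ has the value $|X|-2|X\cap U_i|-k+1$.
\item For nonadjacent $u,v$ in different classes, the \emph{pair test} of $\set{u,v}$ has the value $2|X\cap\set{u,v}|-|X|+k-3$.
\end{itemize}
In each case, every vertex of $X$ contributes $\pm1$, and the constant term is even because $k$ is odd.

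Arrange the tests in $g=1+k+\binom k2$ groups. The size test is the first group, and each class test is one of the next $k$ groups. After them, each two classes have a group that holds the pair tests between them. Let $\lambda_i(X)$ be the number of tests in group $i$ that fire on $X$, and let $\kappa=\binom{k+1}2$.

\begin{lemma}\label{lem:tests}
Let $|X|\ge k$. If $X$ is a multicolored clique, then $\lambda(X)=0$. Otherwise, $\lambda(X)$ is a monic vector in $\set{0,\dots,\kappa}^g$.
\end{lemma}
\begin{proof}
The value of the pair test of $\set{u,v}$ is $2|X\cap\set{u,v}|-3-(|X|-k)$. It fires exactly when $u,v\in X$ and $|X|\le k+1$. Hence, no entry of $\lambda(X)$ exceeds $\kappa$.

If $|X|>k$, the size test fires and $\lambda_1(X)=1$. Suppose that $|X|=k$. The size test does not fire, and the class test of $U_i$ fires exactly when $X\cap U_i=\emptyset$. If some class test fires, the first nonzero entry belongs to a class test and equals $1$. Otherwise, $X$ has exactly one vertex in each class. Then at most one test fires in each group of pair tests, and none fires at all exactly when $X$ is a clique.
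\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ be the number of tests. Compute $J=J(g,\kappa)$, which depends only on $k$, and put $m=J(\theta+3)+1$.

We begin by finding out which triples in $[J+1]\times[J]\times[J]$ are good. For each triple, realize the corresponding tournament $\Gamma_m$ by a profile with all margins $\pm2$, where the head of the first block is $c_1$. Let all voters attend with probability $1$. Since $r$ is based on $S$, the triple is good exactly when $c_1$ has losing probability zero, and the oracle tells us whether it does. Exhaustive search now finds $a$, $h$ and $Z$ as in Lemma~\ref{lem:ramsey}, along with generators $z_1,\dots,z_g\le J$ of $Z$.

We construct an election with $m$ candidates, indexed in the order $A\circ W\circ H$.
\begin{itemize}
\item The list $A$ has $a$ candidates, the first of which is $c=c_1$.
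\item For each group $i$ and each test $t$ in it, the list $W$ has $z_i$ candidates. Each such candidate $w$ inherits $\beta_w=\beta_t$ and $\sigma_w=\sigma_t$.
\item The list $H=H_1\circ H_2$ has the remaining candidates, with $|H_1|=h$. There are enough of them, since $a+|W|+h\le(J+1)+J\theta+J\le m$.
\end{itemize}

The profile is $\T=\M\circ\Q$. The voters of $\M$ attend with probability $1$. By McGarvey's construction, we give $\M$ the following even margins, where $K=2|U|+2$.
\begin{itemize}
\item $D_\M(w,y)=\beta_w$ for $w\in W$ and every inner candidate $y$ of $w$.
\item $D_\M(c,y)=k-1$ for $y\in H_1$.
\item $D_\M(y,x)=K$ for $y\in H_1$ and $x\in A\setminus\set c$.
\item In every other pair, the candidate of smaller index has margin $K$.
\end{itemize}
The profile $\Q$ has one voter for each $u\in U$, who attends with probability $1/2$. Her ranking is $\Cat(\sigma^u,H)\circ A$, where $\sigma^u(w)=\sigma_w(u)$.

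Let $X\subseteq U$ be the set of vertices whose voters attend. The margins of magnitude $K$ keep their signs. The others become
\begin{align}
D_{\T'}(w,y)&=\beta_w+\sum_{u\in X}\sigma_w(u)&&\text{for $w\in W$ and $y$ inner to $w$,}\label{eq:w}\\
D_{\T'}(c,y)&=k-1-|X|&&\text{for $y\in H_1$.}\label{eq:c}
\end{align}
We claim that $c$ loses if and only if $X$ is a multicolored clique.

If $|X|<k$, then~\eqref{eq:c} is nonnegative. As ties favor $c$, it beats every other candidate in $\Maj(\T')$, and so it wins.

Suppose that $|X|\ge k$. Then all of $H_1$ beats all of $A$, while all of $A$ beats all of $W\cup H_2$. Each $w\in W$ has a smaller index than its inner candidates. By~\eqref{eq:w}, Lemma~\ref{lem:cat} applies, and $w$ is active exactly when its test fires on $X$. Thus $\Maj(\T')$ is transitive on $W\cup H$, with the active candidates first, then $H_1$, then $H_2$, and then the inactive candidates. The number of active candidates is $b=\sum_i\lambda_i(X)z_i$. Lemma~\ref{lem:tests} leaves two cases.
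\begin{itemize}
\item If $X$ is not a multicolored clique, then $\lambda(X)$ is monic, so $b\in Z$. The tournament $\Maj(\T')$ is a copy of $\Gamma_m(a,b,h)$ whose cyclic blocks are $A$, the active candidates, and $H_1$. The triple $(a,b,h)$ is good and $c$ is the head of $A$, so $c$ wins.
\item If $X$ is a multicolored clique, then $b=0$, and the first candidate of $H_1$ beats everyone. So $S$ does not select $c$. All margins are odd, since those of $\M$ are even and $|X|=k$ is odd. In particular none is zero, and so $c$ loses.
\end{itemize}
This proves the claim, and one more oracle call decides the instance. The number of calls is bounded by a computable function of $k$, and each query is built in time $(J\cdot|U|)^{O(1)}$.

Finally, a randomized approximation within a finite ratio implements the oracle with bounded error. Repeating each call and taking the majority answer makes all answers correct with probability at least $2/3$.
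\end{proof}

In every query of the proof, $c$ can lose only if at most $k$ uncertain voters attend. Each query is therefore an instance of DCAV with budget $k$.

\begin{corollary}
For every rule $r$ as in Theorem~\ref{thm:main}, DCAV parameterized by the budget is $\wone$-hard under fixed-parameter Turing reductions.
\end{corollary}

\section{Hardness with Uniform Attendance}\label{sec:half}
We now turn to elections in which every voter attends with probability $1/2$. Without certain voters we cannot fix any margin. Instead, we use large groups of identical voters to fix the margins approximately, and design the rankings so that the fluctuations do no harm.

\subsection{Ballast Voters}
Let $\B$ be a profile of ten rankings, and let $\Q$ be a profile of $s\ge5$ voters. Put $L=3200s$. The election $\T(\B,\Q)$ consists of $\Q$ and ten groups of \emph{ballast} voters, with $2L$ copies of each ranking of $\B$. It has $n=64001s$ voters, each attending with probability $1/2$. An outcome is \emph{typical} if the attendance in every ballast group differs from $L$ by at most $L/40$. This event is independent of the voters of $\Q$.

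\begin{lemma}\label{lem:ballast}
The outcome is typical with probability at least $1-4^{-s}$. In a typical outcome, $|D_{\T'}(x,y)-L\cdot D_\B(x,y)|<L/2$ for all $x\neq y$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a given group deviates by more than $L/40$ with probability at most $2\exp(-L/1600)=2\exp(-2s)$. For $s\ge5$ we have $20\exp(-2s)\le4^{-s}$. In a typical outcome, the error in a margin is at most $10\cdot L/40+s<L/2$.
\end{proof}

\subsection{Common Tournament Solutions}
The tournament $\Gamma_m(1,b,1)$ arises from a transitive tournament by letting the top vertex lose to the vertex in position $b+2$. We say that $S$ \emph{tolerates an upset} if it still selects the top vertex, that is, if $(1,b,1)$ is good for all $m$ and all $1\le b\le m-2$.

The common solutions have this property. Copeland has it because the top vertex has one loss and every vertex has at least one. Slater has it because a single reversal restores the transitive order. Every composition-consistent solution selects the heads of the three cyclic blocks. This covers the uncovered, Banks, minimal covering, bipartisan and tournament equilibrium sets~\cite{LLL,BBH}. The top cycle has the property since it contains the uncovered set.

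\begin{theorem}\label{thm:upset}
There is a constant $\gamma>0$ such that the following holds. If $r$ is based on a tournament solution that tolerates an upset, then approximating $\Pr[\lose]$ under $r$ within ratio $2^{\gamma n}$ is $\np$-hard, even when all probabilities are $1/2$.
\end{theorem}
\begin{proof}
We reduce from Exact Cover by 3-Sets~\cite{GJ}. Add to the given instance a new element $u_0$ and the singleton set $\set{u_0}$, which does not change the answer. Let $U$ and $E$ be the resulting universe and family of sets. We may assume that $|E|\ge4$. Every exact cover has at least two sets.

The candidates are indexed in the order $(c)\circ W\circ(d)$. The list $W$ consists of a candidate $f$ and of two candidates $u^+,u^-$ for each $u\in U$. We write $\Cat(\sigma)$ for $\Cat(\sigma,(d))$, and use the following sign vectors.
\[
\begin{array}{l|c|c}
 & \text{value at }u^\pm & \text{value at }f\\\hline
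\tau & \pm1 & +1\\
\sigma_e\ \ (e\in E) & \pm1\text{ if }u\in e,\quad\mp1\text{ if }u\notin e & -1\\
\sigma_* & -1 & +1
\end{array}
\]
The profile $\Q$ has a voter $(c)\circ\Cat(\sigma_e)$ for each $e\in E$, and a \emph{special} voter $(c)\circ\Cat(\sigma_*)$. Thus $s=|E|+1$. The profile $\B$ has five rankings derived from $\Cat(\tau)$ and five from $\Cat(-\tau)$. In each five, three have $c$ inserted immediately below $d$, and two have $c$ inserted at the top. Each $w\in W$ is below $d$ in exactly one of $\Cat(\tau)$ and $\Cat(-\tau)$. Therefore,
\[D_\B(d,c)=6-4=2\qquad\text{and}\qquad D_\B(c,w)=7-3=4\,.\]

Consider a typical outcome of $\T(\B,\Q)$. By Lemma~\ref{lem:ballast}, $d$ has a positive margin over $c$, and $c$ has a positive margin over each member of $W$. Let $X\subseteq E$ consist of the sets whose voters attend, and let $\deg_X(u)$ count those that contain $u$. Let $y\in\set{0,1}$ indicate whether the special voter attends. Let $\Delta$ be the number of attending ballast voters derived from $\tau$, minus the number derived from $-\tau$. Each member of $W$ has the same margin over all of its inner candidates, namely
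\begin{equation}\label{eq:x3c}
\pm\big(\Delta+2\deg_X(u)-|X|\big)-y\quad\text{for }u^\pm,\qquad\qquad\Delta-|X|+y\quad\text{for }f.
\end{equation}
Let $b$ be the number of members of $W$ for which this margin is nonnegative. If $b\ge1$, then Lemma~\ref{lem:cat} shows that $\Maj(\T')$ is a copy of $\Gamma_m(1,b,1)$ with first block $\set c$, and $c$ wins. If $b=0$, then no margin is zero and $d$ is a Condorcet winner, so $c$ loses.

We claim that $b=0$ if and only if $y=1$, $X$ is an exact cover, and $\Delta=|X|-2$. Under these conditions, all margins in~\eqref{eq:x3c} equal $-1$. Conversely, suppose that all of them are at most $-1$. The margins of $u^+$ and $u^-$ sum to $-2y$, so $y=1$ and both equal $-1$. Hence, every $u\in U$ has the same degree $j=(|X|-\Delta)/2$. The margin of $f$ is $1-2j$, so $j\ge1$. Only one set contains $u_0$, so $j=1$. This proves the claim.

If there is no exact cover, then $c$ wins in every typical outcome, and $\Pr[\lose]\le4^{-s}$. Now suppose that $X$ is an exact cover. Consider the event that the attending voters of $\Q$ are those of $X$ and the special voter, that one fixed group derived from $\tau$ has attendance $L+|X|-2$, and that the other nine groups have attendance $L$. These outcomes are typical, and $c$ loses in them. A group has attendance $L$ with probability at least $1/(2L+1)$. For $0\le i<s$, the probabilities of attendance $L+i+1$ and $L+i$ have ratio at least $(L-s)/(L+s)\ge2^{-1/2}$. Therefore,
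\[\Pr[\lose]\ \ge\ 2^{-s}\cdot2^{-s/2}\cdot(2L+1)^{-10}\,.\]
The two cases differ by a factor of at least $2^{s/2}(2L+1)^{-10}$. With $\gamma=10^{-6}$, this exceeds $(2^{\gamma n})^2$ for all large $s$.
\end{proof}

\subsection{Maximin and Refinements of Split Cycle}
The next rules compare the magnitudes of margins. We make the ballast contribute equally to the margins being compared, so that its fluctuations cancel exactly.

\begin{theorem}\label{thm:margin}
Let $r$ be a rule that always returns a nonempty set of candidates, each of whom is a Maximin winner or a Split Cycle winner. For every $\epsilon>0$, approximating $\Pr[\lose]$ under $r$ within ratio $2^{n^{1-\epsilon}}$ is $\np$-hard, even when all probabilities are $1/2$.
\end{theorem}
\begin{proof}
Fix $0<\delta<\min\set{\epsilon,1/3}$. Let $G=(U,E)$ be a graph with $q\ge3$ vertices and independence number $\alpha$. It is NP-hard to distinguish $\alpha\ge q^{1-\delta}$ from $\alpha\le q^\delta$~\cite{Zuck}.

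Let $W$ list the cliques of $G$ of size one, two or three. The candidates are $c$, $d$, $z$ and the members of $W$. The profile $\B$ consists of the following rankings.
\[
\begin{array}{ll}
\text{three copies of }W\circ(d,z,c),\qquad&\text{three copies of }(z,c)\circ\overleftarrow W\circ(d),\\[2pt]
\text{two copies of }(c,d)\circ W\circ(z),&\text{two copies of }(d,c,z)\circ\overleftarrow W.
\end{array}
\]
For every $w\in W$, we have
\[D_\B(c,w)=D_\B(d,z)=4\qquad\text{and}\qquad D_\B(w,d)=D_\B(z,c)=2\,,\]
and all other pairs are tied. Moreover, each of the ten rankings places $w$ above $d$ if and only if it places $z$ above $c$.

The profile $\Q$ has $s=q+2$ voters. Two \emph{special} voters have the ranking $O(d,W,z,c)$. Each $u\in U$ has a voter with the ranking $O(W_u,d,W\setminus W_u,c,z)$, where $W_u$ is the set of cliques in $W$ that contain $u$.

In an outcome of $\T(\B,\Q)$, let $y$ be the number of attending special voters, and let $X\subseteq U$ be the set of vertices whose voters attend. Consider the difference $D_{\T'}(z,c)-D_{\T'}(w,d)$. A ballast voter contributes $0$ to it, and a special voter contributes $2$. The voter of $u$ contributes $-2$ if $u\in w$, and $0$ otherwise. Hence,
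\begin{equation}\label{eq:slack}
D_{\T'}(z,c)-\max_{w\in W}D_{\T'}(w,d)=2\Lambda\,,\qquad\text{where}\quad\Lambda=y-\max_{w\in W}|X\cap w|\,.
\end{equation}

We claim that in a typical outcome, $r(\T')=\set d$ if $\Lambda>0$, and $r(\T')=\set c$ if $\Lambda<0$. By Lemma~\ref{lem:ballast}, the margins of the pairs $(c,w)$ and $(d,z)$ exceed $3.5L$. Those of $(w,d)$ and $(z,c)$ lie between $1.5L$ and $2.5L$. All remaining margins are below $0.5L$.

Under Maximin, $z$ and the members of $W$ have worst defeats above $3.5L$. The worst defeats of $c$ and $d$ are the two terms on the left of~\eqref{eq:slack}, and both are below $2.5L$. So the only Maximin winner is $d$ if $\Lambda>0$, and $c$ if $\Lambda<0$.

Under Split Cycle, $c$ eliminates each $w\in W$ and $d$ eliminates $z$, since nobody has a margin of $3.5L$ or more over $c$ or $d$. Consider paths whose margins all exceed $1.5L$. Such a path from $c$ to $z$ must use a pair $(w,d)$, and such a path from $d$ to $W$ must use the pair $(z,c)$. If $\Lambda>0$, it follows that $z$ eliminates $c$. If $\Lambda<0$, it follows that a candidate $w$ attaining the maximum in~\eqref{eq:slack} eliminates $d$. Since $r(\T')$ is nonempty, the claim holds.

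Suppose that $\alpha\ge q^{1-\delta}$. If $y=2$ and $X$ is independent, then $\Lambda>0$. The graph has at least $2^\alpha$ independent sets, and the outcome is typical with probability at least $1/2$. Therefore,
\[\Pr[\lose]\ \ge\ \tfrac18\cdot2^{-q}\cdot2^{q^{1-\delta}}\,.\]

Suppose instead that $\alpha\le q^\delta$. If $X$ contains a triangle, then $\Lambda<0$. So $c$ can lose in a typical outcome only if $X$ is triangle-free. In a triangle-free induced subgraph, all neighborhoods are independent, so all degrees are at most $\alpha$. The greedy algorithm then finds an independent set of size at least $|X|/(\alpha+1)$, and so $|X|\le\alpha(\alpha+1)\le2q^{2\delta}$. Therefore,
\[\Pr[\lose]\ \le\ 2^{-q}(q+1)^{2q^{2\delta}}+4^{-s}\ \le\ 2\cdot2^{-q}(q+1)^{2q^{2\delta}}\,.\]

As $2\delta<1-\delta$, the two bounds differ by a factor of $2^{(1-o(1))q^{1-\delta}}$. Since $n=O(q)$ and $\delta<\epsilon$, this exceeds $(2^{n^{1-\epsilon}})^2$ for all large $q$.
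\end{proof}

\subsection{Tractable Zeroness for Maximin}
The last proof relies on the \emph{number} of losing outcomes. For Maximin, their mere existence is easy to test, in contrast to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:zero}
Under Maximin, one can decide in polynomial time whether $\Pr[\lose]>0$. Hence, when all probabilities are $1/2$, it can be approximated within ratio $2^{n/2}$ in polynomial time.
\end{theorem}
\begin{proof}
The candidate $c$ loses exactly when there are $d,z\neq c$ such that $N_{\T'}(d,y)-N_{\T'}(c,z)>0$ for all $y\ne d$. A voter who prefers $z$ to $c$ contributes $0$ or $1$ to each of these differences. Any other voter contributes $0$ or $-1$. Let $\T_z$ consist of the voters with $p_i=1$, together with the voters with $0<p_i<1$ who prefer $z$ to $c$. Among the outcomes of positive probability, $\T_z$ maximizes all these differences at once. So it suffices to test whether $c$ loses in one of the $m-1$ profiles $\T_z$.

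When all probabilities are $1/2$, a nonzero losing probability lies in $[2^{-n},1]$. We output $2^{-n/2}$ in this case, and $0$ otherwise.
\end{proof}

\section{A Condorcet Extension with an FPRAS}\label{sec:fpras}
One might expect hardness for every Condorcet extension, or at least for every monotone one. The following example shows that more is needed. The \emph{parity rule} elects the Condorcet winner if there is one. Otherwise, it elects a \emph{default} candidate, who is $c_1$ if the number of voters is even and $c_2$ if it is odd.

This rule is anonymous and always has one winner. It depends only on the margins, because each margin has the parity of the number of voters. It is also monotone: moving the winner up in a ranking keeps the default, and cannot make another candidate a Condorcet winner. It is not neutral.

\begin{theorem}\label{thm:parity}
Under the parity rule, $\Pr[\lose]$ has an FPRAS for arbitrary attendance probabilities.
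\end{theorem}
\begin{proof}
Identify an outcome with the set $X\subseteq[n]$ of attending voters, and let $\pi(X)$ be its probability. For $d\ne c$, let $E_d$ be the set of outcomes in which $c$ is not the default and $D_{\T'}(d,c)\ge0$. The candidate $c$ loses throughout $E=\bigcup_dE_d$. Let $F$ be the set of the other outcomes in which $c$ loses. In each of them, $c$ is the default and some $d\neq c$ is a Condorcet winner.

We charge the outcomes of $F$ to those of $E$. Let $X^*=\set{i:p_i\ge1/2}$. For $X\in F\setminus\set{X^*}$, let $\phi(X)$ be obtained by switching the attendance of the first voter on which $X$ and $X^*$ differ. Then $\pi(\phi(X))\ge\pi(X)$. The switch changes the default, and it lowers the positive margin of the Condorcet winner over $c$ by at most one. So $\phi(X)\in E$. For $Y\in E$ with $\pi(Y)>0$, define
\[\omega(Y)=1+\sum_{X\in\phi^{-1}(Y)}\frac{\pi(X)}{\pi(Y)}\,.\]
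We have $1\le\omega(Y)\le n+1$, and we can compute $\omega(Y)$ by inspecting the $n$ outcomes that differ from $Y$ in one voter. If $\pi(Y)=0$, then all preimages of $Y$ have probability zero too. Hence,
\begin{equation}\label{eq:charge}
\Pr[\lose]=\pi(X^*)\cdot\mathbf 1[X^*\in F]+\sum_{Y\in E,\ \pi(Y)>0}\pi(Y)\,\omega(Y)\,.
\end{equation}

The first term can be computed exactly. We estimate the sum by a weighted form of the Karp--Luby--Madras method~\cite{KLM}, following its use in~\cite{IK}. Membership in $E_d$ is determined by $D_{\T'}(d,c)$, whose parity identifies the default. This margin is a sum of independent variables with values in $\set{-1,0,1}$. Dynamic programming gives its distribution, also after fixing the attendance of any set of voters. We can therefore compute $\Pr[E_d]$, and sample an outcome conditioned on $E_d$ one voter at a time.

Let $P=\sum_d\Pr[E_d]$. If $P=0$, the sum in~\eqref{eq:charge} is zero. Otherwise, draw $d$ with probability $\Pr[E_d]/P$, and draw $Y$ conditioned on $E_d$. Let $\nu(Y)$ count the sets $E_{d'}$ that contain $Y$. Each $Y$ is drawn with probability $\pi(Y)\nu(Y)/P$, so $P\,\omega(Y)/\nu(Y)$ is an unbiased estimate of the sum. It lies in $[P/m,(n+1)P]$. By the Chernoff bound, the average of $O(mn\epsilon^{-2}\log(2/\delta))$ independent estimates has relative error at most $\epsilon$ with probability at least $1-\delta$.
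\end{proof}

\section{Conclusions}\label{sec:conclusions}
We examined whether the FPRAS for losing under the Condorcet rule survives when the rule must always elect someone. Assuming randomized $\fpt\ne\wone$, it does not survive for any rule based on a monotone tournament solution. Assuming $\np\not\subseteq\bpp$, it fails already with uniform attendance for the common tournament solutions, for Maximin, and for all refinements of Split Cycle. The parity rule shows that anonymity and monotonicity of a Condorcet extension are not enough to force hardness.

Some questions remain. First, can Theorem~\ref{thm:main} be proved from $\np\not\subseteq\bpp$ alone? Our reduction does not give this, since $J$ grows too quickly with $k$. Second, does the theorem hold for all tournament solutions? Monotonicity is used only in Lemma~\ref{lem:four}, to bound the number of colors. Third, is an FPRAS impossible for every monotone tournament solution when all probabilities are $1/2$? Finally, we do not know whether any anonymous and neutral Condorcet extension has an FPRAS for the losing probability.

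\end{document}
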